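\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}

\begin{document}

\title{Mean-Variance Portfolios Are Monotone Mean-Variance Optimal\\ Under Superlinear Trading Costs and Terminal Liquidation}
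\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In frictionless markets, mean-variance (MV) and monotone mean-variance (MMV) investors agree when prices are continuous, but may disagree when prices jump. We prove that price impact removes the need for continuity. Suppose that positions must be liquidated by the horizon, and that trading costs are convex and superlinear in the trading rate and satisfy a doubling condition. Then, for every c\`adl\`ag price process for which the problem is feasible, the non-concave MV problem has an optimal strategy, and every such strategy is MMV optimal. We allow closed convex position constraints that contain zero, and closed convex cone constraints on trading rates. In particular, the adaptive MV execution problem in the Almgren--Chriss model has a unique solution. As costs of power growth vanish, the MV value converges to the frictionless \emph{MMV} value, under a moment condition and with no initial position, rate constraint or terminal price jump. Finally, cones are the only closed convex rate constraints containing zero under which the two values always agree.
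\end{abstract}

\section{Introduction}
\label{sec:intro}

Since \cite{markowitz}, a terminal wealth $X\in\Lc^2$ has commonly been ranked by the mean-variance (MV) criterion
\begin{align}
\label{eq:MV}
\wt J_\theta(X)=\Eb[X]-\frac{\theta}{2}\Vb[X],
\end{align}
with risk aversion $\theta>0$. This criterion can be improved by throwing money away in good states. The monotone mean-variance (MMV) criterion of \cite{mmrt},
\begin{align}
\label{eq:MMV}
J_\theta(X)=\inf\Big\{\Eb[ZX]+\frac{1}{2\theta}\Vb[Z]:\ Z\in\Lc^2,\ Z\ge0,\ \Eb[Z]=1\Big\},
\end{align}
is its smallest monotone majorant. A central question is when the two criteria select the same portfolio.\footnote{All optimal strategies below are precommitted: the criterion is evaluated at time $0$.}

Without frictions, the answer depends on the paths of prices. The optimal portfolios agree when prices are continuous \citep{trybula,strubli,cerny}. \cite{shenzou} establish this under conic constraints in a diffusion model with constant coefficients. \cite{hushixu} allow random coefficients, and \cite{dustrub} treat continuous prices under constraints that let the investor leave the market. With jumps, the portfolios can differ; see \cite{cui}, \cite{llp1,llp2} and \cite{crs}.

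\cite{shenzou} trace the equivalence to two features of their model. Wealth cannot jump over the investor's target, and the investor can close all positions at the instant the target is reached. They ask what happens in general markets, and whether it matters that the constraint is a cone.

We study these questions in markets that have \emph{neither} feature. Prices form an arbitrary c\`adl\`ag process, and fast trading is so costly that a position can never be closed at once. Precisely, the cost is convex and superlinear in the trading rate and satisfies a doubling condition; every power law with exponent $p>1$ qualifies. Positions must be liquidated by the horizon. They may be confined to closed convex sets containing zero, and trading rates to a closed convex cone. Whenever the problem is feasible, we obtain the following results.
\begin{enumerate}
\item[(1)] The MV problem has an optimal strategy, its optimal terminal wealth is unique, and every MV optimal strategy is MMV optimal (Theorem \ref{thm:main}). No continuity, semimartingale, no-arbitrage or moment assumption is made on prices. For Bachelier prices and strictly convex costs of power growth, the two problems have the same unique solution (Corollary \ref{cor:AC}).
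\item[(2)] The reason is not specific to variance. Any square-integrable payoff obtained by trading and then discarding money can be replaced by one that has the same mean, is smaller in convex order, and discards nothing (Theorem \ref{thm:cx}). For an investor who starts in cash, the mean is required to be at least the initial wealth.
\item[(3)] As costs of power growth tend to zero, the MV value tends to the frictionless MMV value (Theorem \ref{thm:limit}). Here we assume a moment bound, no price jump at the horizon, no initial position, a fixed position constraint and no rate constraint. Thus MMV preferences, which were introduced on axiomatic grounds, also describe an ordinary Markowitz investor in an almost frictionless market.
\item[(4)] Among closed convex rate constraints containing zero, cones are exactly those under which the two values agree in all models. A speed limit already separates the values in the Black--Scholes model with a positive risk premium (Theorem \ref{thm:cone}).
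\end{enumerate}

The main idea is to replace stopping at the target by stopping at an intensity, in the spirit of the randomized stopping of \cite{krylov}. Above the target, the surplus can pay for converting part of the portfolio into the target amount of cash. This never increases the shortfall on any path. We select a strategy for which no further conversion is possible, and show that it would incur an infinite cost on any path that ends with a surplus.

The closest earlier work with frictions concerns optimal execution. \cite{ac} optimize the MV criterion over deterministic schedules. \cite{la} show that adaptive strategies do better; they work in discrete time, with a relaxation in which the trader may give money away. \cite{forsyth} computes continuous-time strategies numerically, and \cite{tse} examine the difficulties that non-convexity creates for the embedding technique. We know of no earlier existence theorem for the adaptive continuous-time problem. The usual direct method does not give one, because averaging strategies lowers costs, and lower costs may lower $\wt J_\theta$. For increasing concave utilities this obstacle is absent, and \cite{gr} prove existence under superlinear frictions. Our compactness lemma follows their argument. The description of $J_\theta$ by truncation is due to \cite{mmrt}, \cite{cmmr} and \cite{cerny}. What is new is that trading alone attains the optimal truncated payoff exactly.

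Section \ref{sec:model} sets up the market and the two problems. Section \ref{sec:main} states and proves the results, and Section \ref{sec:con} concludes.

\section{Model}
\label{sec:model}

Let $(\Omega,\Fc,(\Fc_t)_{t\in[0,T]},\Pb)$ satisfy the usual conditions. All amounts are in units of a risk-free asset. The investor starts with cash $x_0\in\Rb$ and $\varphi_0\in\Rb^n$ shares of $n$ risky assets. Trading at rate $v(\cdot)$ gives the position
\[
\varphi^v(t)=\varphi_0+\int_0^t v(s)\,\dd s .
\]
The case $\varphi_0=0$ is an investment problem, and $\varphi_0\ne0$ is an execution problem. We make four assumptions.
\begin{enumerate}
\item[(A1)] The unaffected price $S(\cdot)$ is an adapted c\`adl\`ag process in $\Rb^n$. We write $S^*:=\sup_{t\le T}|S(t)|$.
\item[(A2)] The cost rate $G(t,y)=G(t,\omega,y)$ is progressively measurable for each $y\in\Rb^n$, is convex in $y$, and vanishes at $y=0$. For some finite random variable $D\ge1$,
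\[
\Phi(y)/D\le G(t,y)\le D\,(1+\Phi(y))\qquad\text{for all } t,y.
\]
Here $\Phi:\Rb^n\to[0,\infty)$ is convex, $\Phi(y)/|y|\to\infty$ as $|y|\to\infty$, and $\Phi$ satisfies the doubling condition $\Phi(2y)\le D_0(1+\Phi(y))$ for a constant $D_0$.
\item[(A3)] The impact kernel $R$ is a continuous function from $[0,T]$ to the symmetric $n\times n$ matrices, and
\[
H(m):=\frac12\iint m(\dd t)^\top R(|t-s|)\,m(\dd s)\ge0
\]
for every finite $\Rb^n$-valued measure $m$ on $[0,T]$.
\item[(A4)] Each position constraint $\Pi(t)=\Pi(t,\omega)\subset\Rb^n$ is closed and convex and contains $0$. The rate constraint $C\subset\Rb^n$ is a closed convex cone.
\end{enumerate}
Assumption (A2) covers quadratic costs with cross-impact and power laws with asset-specific exponents. One may add bid-ask spreads, and random liquidity that is bounded above and below on each path. Assumption (A3) covers $R=0$, permanent linear impact and exponentially decaying impact. Assumption (A4) covers closed convex cone constraints on the amounts invested, as in \cite{shenzou}, as well as position limits and the sell-only constraint $C=-\Rb^n_+$. We say that costs have \emph{power growth} if, for constants $\kappa>0$ and $p>1$,
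\begin{align}
\label{eq:power}
\kappa|y|^p\le G(t,y)\le\kappa^{-1}(1+|y|^p),
\end{align}
and we then write $p'=p/(p-1)$.

For a measure $m$ of trades, let $\Gamma(m):=x_0-\int S(t)^\top m(\dd t)-H(m)$. On each path, $\Gamma$ is concave and is continuous in total variation. The terminal wealth is
\begin{align}
\label{eq:X}
X^v:=\Gamma\big(v(t)\,\dd t\big)-\int_0^T G(t,v(t))\,\dd t .
\end{align}
A progressively measurable $v(\cdot)$ is \emph{admissible} if
\begin{enumerate}
\item[(a)] almost surely, $\int_0^T\Phi(v(t))\,\dd t<\infty$ and $v(t)\in C$ for a.e.\ $t$;
\item[(b)] almost surely, $\varphi^v(t)\in\Pi(t)$ for all $t$, and $\varphi^v(T)=0$;
\item[(c)] $(X^v)^-\in\Lc^2$.
\end{enumerate}
The set $\Ac$ of admissible strategies is convex, and $v\mapsto X^v$ is concave on each path. We assume throughout that $\Ac\neq\emptyset$. This is automatic if $\varphi_0=0$.

By \cite{cmmr} and \cite{cerny}, the criterion \eqref{eq:MMV} equals
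\begin{align}
\label{eq:oce}
J_\theta(X)=\max_{c\in\Rb}\Big\{c-\frac1{2\theta}-\frac\theta2\,\Eb\big[((c-X)^+)^2\big]\Big\}.
\end{align}
We use this formula for every finite $X$ with $X^-\in\Lc^2$. The maximizer $c_X$ is the unique root of $\theta\,\Eb[(c-X)^+]=1$. Without the positive part, the right side of \eqref{eq:oce} is $\wt J_\theta(X)$. Hence $J_\theta$ is finite and monotone, $J_\theta\ge\wt J_\theta$ on $\Lc^2$, and
\begin{align}
\label{eq:hull}
J_\theta(X)=\wt J_\theta(X\wedge c_X)=\max\big\{\wt J_\theta(Y):Y\in\Lc^2,\ Y\le X\big\},
\qquad c_X=\Eb[X\wedge c_X]+\frac1\theta .
\end{align}

\begin{problem}[MMV Problem with Trading Costs]
\label{prob:MMV}
Find a strategy attaining $V:=\sup\{J_\theta(X^v):v\in\Ac\}$.
\end{problem}

\begin{problem}[MV Problem with Trading Costs]
\label{prob:MV}
Find a strategy attaining $\wt V:=\sup\{\wt J_\theta(X^v):v\in\Ac,\ X^v\in\Lc^2\}$.
\end{problem}

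Neither problem allows the investor to withdraw money, or to buy and sell an asset at the same time.

\section{Main Results}
\label{sec:main}

Section \ref{sub:MMV} solves Problem \ref{prob:MMV} by convexity. Section \ref{sub:MV} contains the main argument and solves Problem \ref{prob:MV}. Section \ref{sub:com} compares the problems as costs vanish, and under non-conic rate constraints.

\subsection{Solution to the MMV Problem}
\label{sub:MMV}

The two lemmas of this subsection hold for any closed convex set $C$. Put
\[
B:=T\sup_{y\in\Rb^n}\Big\{S^*|y|-\frac{\Phi(y)}{2D}\Big\}.
\]
This random variable is nonnegative, and it is finite by superlinearity. Since $H\ge0$,
\begin{align}
\label{eq:bound}
X^v\le x_0+B-\frac1{2D}\int_0^T\Phi(v(t))\,\dd t,\qquad v\in\Ac .
\end{align}
The payoffs that would be available if money could be discarded form the convex set
\[
\Dc:=\{Y\in\Lc^2:\ Y\le X^v\text{ for some }v\in\Ac\}.
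\]

\begin{lemma}
\label{lem:compact}
Let $v_k\in\Ac$ and $Y_k\le X^{v_k}$, where $Y_k,Y\in\Lc^2$ and $Y_k\to Y$ a.s. Then there is $v\in\Ac$ with $X^v\ge Y$ such that, after passing to a subsequence, the averages $\bar v_k:=(v_1+\dots+v_k)/k$ converge to $v$ in $L^1[0,T]$ a.s. In particular, $\Dc$ is closed in $\Lc^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:bound}, $N:=\sup_k\int_0^T\Phi(v_k)\,\dd t$ is finite a.s. Since $|y|\le\text{const}+\Phi(y)$, the sequence $(v_k)$ is bounded in $L^1$ of the finite measure $\dd t\otimes(1+N)^{-1}\dd\Pb$ on the progressive $\sigma$-field. By the theorem of \cite{komlos}, an $L^1$-bounded sequence has a subsequence whose averages converge almost everywhere. Call the limit $v$.

Convexity gives $\int_0^T\Phi(\bar v_k)\,\dd t\le N$. On almost every path, $(\bar v_k)$ is therefore uniformly integrable on $[0,T]$. So it converges in $L^1[0,T]$, and the positions converge uniformly. Conditions (a) and (b) pass to the limit by Fatou's lemma and the closedness of the constraints. Fatou's lemma for $G$, the continuity of $\Gamma$, and concavity give $X^v\ge\limsup_k X^{\bar v_k}\ge Y$. This also gives (c).
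\end{proof}

We shall use the identity
\begin{align}
\label{eq:para}
\wt J_\theta\Big(\frac{Y+Y'}2\Big)=\frac12\wt J_\theta(Y)+\frac12\wt J_\theta(Y')+\frac\theta8\Vb[Y-Y'].
\end{align}
Suppose $\wt J_\theta$ is bounded above on a convex subset of $\Lc^2$, and let $(Y_k)$ be a maximizing sequence. By \eqref{eq:para}, $Y_k-\Eb[Y_k]$ is Cauchy. The means then converge too, because $\wt J_\theta(Y_k)$ does. Hence all maximizing sequences converge in $\Lc^2$, to one and the same limit.

\begin{lemma}
\label{lem:MMV}
The functional $\wt J_\theta$ has a unique maximizer $Y^*$ on $\Dc$, and
\[
V=\wt J_\theta(Y^*)<\infty,\qquad Y^*\le c^*:=\Eb[Y^*]+1/\theta .
\]
For $v\in\Ac$, the following are equivalent: $v$ solves Problem \ref{prob:MMV}; $X^v\wedge c^*=Y^*$; $X^v\ge Y^*$. In particular, Problem \ref{prob:MMV} has a solution.
\end{lemma}

\begin{proof}
By \eqref{eq:hull} and \eqref{eq:bound}, $V=\sup_{\Dc}\wt J_\theta\le J_\theta(x_0+B)<\infty$. Since $\Dc$ is closed, there is a unique maximizer $Y^*$. By \eqref{eq:hull}, $Y^*\wedge c_{Y^*}\in\Dc$ is also a maximizer. Hence $Y^*\le c_{Y^*}=c^*$.

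If $v$ is optimal, then $X^v\wedge c_{X^v}$ is a maximizer. It therefore equals $Y^*$, and $c_{X^v}=c^*$. Next, $X^v\wedge c^*=Y^*$ implies $X^v\ge Y^*$. Finally, $X^v\ge Y^*$ implies $J_\theta(X^v)\ge\wt J_\theta(Y^*)=V$.
\end{proof}

The random variable $Z^*:=\theta(c^*-Y^*)$ is thus a probability density. We write $\Lambda^*(t):=\Eb[Z^*\mid\Fc_t]$ for its c\`adl\`ag density process.

\subsection{Solution to the MV Problem}
\label{sub:MV}

It remains to show that $Y^*$ is itself a terminal wealth. The next theorem takes the place of stopping at the target.

\begin{theorem}
\label{thm:trunc}
Assume (A1)--(A4). Let $v\in\Ac$ and $c\in\Rb$, with $c\ge x_0$ if $\varphi_0=0$. Then there is $w\in\Ac$ such that
\[
X^v\wedge c\le X^w\le c\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Choice of $w$.} Let $\Wc:=\{w\in\Ac:X^w\ge X^v\wedge c\}$. This set is convex and contains $v$. By \eqref{eq:bound}, there is a finite random variable $N$ such that $\sup_t|\varphi^w(t)|\le N$ a.s.\ for every $w\in\Wc$. Define the convex functional
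\[
I(w):=\Eb\Big[\frac1{1+N}\int_0^T|\varphi^w(t)|\,\dd t\Big].
\]
Apply Lemma \ref{lem:compact} to a minimizing sequence, with $Y_k=X^v\wedge c$. By bounded convergence, the limit $w$ minimizes $I$ on $\Wc$. Write $\varphi=\varphi^w$. We show that $X^w\le c$.

\emph{Step 2: Stopping at an intensity.} For $t\in[0,T]$, define
\[
m_t(\dd s):=w(s)\mathbf 1_{[0,t]}(s)\,\dd s-\varphi(t)\,\delta_t(\dd s),
\qquad L(t):=\Gamma(m_t)-\int_0^tG(s,w(s))\,\dd s .
\]
Thus $L(t)$ is the wealth that would result from closing the position at time $t$ if that last trade were exempt from the cost $G$. The process $L(t)-S(t)^\top\varphi(t)$ is adapted and continuous, because $R$ is continuous. So $L$ is adapted and c\`adl\`ag, and it is continuous at every zero of $\varphi$. Also $L(T)=X^w$.

Let $\alpha(\cdot)\ge0$ be a bounded progressively measurable process such that
\begin{align}
\label{eq:afford}
G\big(t,w(t)-\alpha(t)\varphi(t)\big)\le G(t,w(t))+\alpha(t)\big(L(t)-c\big).
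\end{align}
Set
\[
k(t):=\exp\Big(-\int_0^t\alpha(s)\,\dd s\Big),\qquad \hat w:=k\,(w-\alpha\varphi).
\]
We claim that $\hat w\in\Wc$.

Its position is $k\varphi$. This lies in $\Pi(t)$ because $0<k\le1$, and it vanishes at $T$. Since $C$ is a closed convex cone, $-\varphi(t)=\int_t^Tw(s)\,\dd s\in C$, and hence $\hat w(t)\in C$ for a.e.\ $t$.

On each path, consider the probability measure
\[
\nu(\dd t):=\alpha(t)k(t)\,\dd t+k(T)\,\delta_T(\dd t),
\qquad\text{for which}\quad \nu([s,T])=k(s).
\]
Fubini's theorem gives $\hat w(s)\,\dd s=\int m_t(\dd s)\,\nu(\dd t)$. Since $H$ is a nonnegative quadratic form, it follows that
\begin{align}
\label{eq:gross}
\Gamma\big(\hat w(s)\,\dd s\big)\ge\int\Gamma(m_t)\,\nu(\dd t).
\end{align}
Convexity and $G(t,0)=0$ give $G(t,ky)\le kG(t,y)$. Together with \eqref{eq:afford} and Fubini's theorem, this yields
\begin{align}
\label{eq:cost}
\int_0^TG(t,\hat w)\,\dd t
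\le\int\Big(\int_0^tG(s,w)\,\dd s\Big)\nu(\dd t)+\int_0^T\alpha k\,(L-c)\,\dd t .
\end{align}
The right side is finite, so $\int_0^T\Phi(\hat w)\,\dd t<\infty$. Subtracting \eqref{eq:cost} from \eqref{eq:gross},
\[
X^{\hat w}\ge\int L\,\dd\nu-\int_0^T\alpha k\,(L-c)\,\dd t
=k(T)X^w+\big(1-k(T)\big)c\ \ge\ X^v\wedge c .
\]
This proves the claim.

\emph{Step 3: A pathwise inequality.} For rational $a>0$, let $E_a$ be the progressive set on which
\[
\varphi(t)\ne0\qquad\text{and}\qquad G\big(t,w(t)-a\varphi(t)\big)\le G(t,w(t))+a\big(L(t)-c\big).
\]
Then $\alpha=a\mathbf 1_{E_a}$ satisfies \eqref{eq:afford}. We have $k\le1$ everywhere and $k<1$ almost everywhere on $E_a$. If $E_a$ had positive $\dd t\otimes\dd\Pb$ measure, we would get $I(\hat w)<I(w)$. So every $E_a$ is null. By continuity in $a$ and $G\ge0$, on almost every path and for a.e.\ $t$ with $\varphi(t)\neq0$,
\begin{align}
\label{eq:key}
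a\big(L(t)-c\big)\le G\big(t,w(t)-a\varphi(t)\big)\qquad\text{for all }a>0 .
\end{align}
Because \eqref{eq:key} holds for all $a$ at once, we may now let $a$ depend on the future of the path.

\emph{Step 4: No path ends above $c$.} Fix a path on which \eqref{eq:key} holds and $\int_0^T\Phi(w)\,\dd t<\infty$. Suppose $X^w>c$, and let
\[
\rho:=\inf\{t\in[0,T]:\varphi=0\text{ on }[t,T]\}.
\]
Then $L(\rho)=X^w>c$. If $\rho=0$, then $\varphi_0=0$ and $X^w=x_0\le c$, a contradiction. So $\rho>0$.

Since $L$ is continuous at $\rho$, there are $\delta>0$ and $t_0<\rho$ such that $\varphi(t_0)\ne0$ and $L-c\ge\delta$ on $[t_0,\rho]$. Let $\tau\le\rho$ be the first zero of $\varphi$ after $t_0$. For $t\in[t_0,\tau)$, put
\[
u(t):=-\frac{\varphi(t)}{\tau-t}=\frac1{\tau-t}\int_t^\tau w(s)\,\dd s .
\]
Convexity and doubling give $\Phi(y+y')\le D_0(1+\Phi(y)+\Phi(y'))$. Take $a=1/(\tau-t)$ in \eqref{eq:key}, and apply Jensen's inequality to $\Phi(u(t))$. With $D_1:=D(1+D_0)$, we obtain for a.e.\ $t\in(t_0,\tau)$
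\[
\frac{\delta}{\tau-t}\le G\big(t,w(t)+u(t)\big)
\le D_1\Big(1+\Phi(w(t))+\frac1{\tau-t}\int_t^\tau\Phi(w(s))\,\dd s\Big).
\]
For $t$ close to $\tau$, the last integral is at most $\delta/(2D_1)$. Hence
\[
1+\Phi(w(t))\ge\frac{\delta}{2D_1(\tau-t)}
\]
for a.e.\ such $t$. The right side is not integrable up to $\tau$, which contradicts $\int_0^T\Phi(w)\,\dd t<\infty$.
\end{proof}

For $Y,Y'\in\Lc^2$, write $Y'\cx Y$ if $\Eb[Y']=\Eb[Y]$ and $\Eb[(a-Y')^+]\le\Eb[(a-Y)^+]$ for all $a\in\Rb$. This is the convex order, and it implies $\Vb[Y']\le\Vb[Y]$.

\begin{theorem}
\label{thm:cx}
Assume (A1)--(A4). Let $Y\in\Dc$, with $\Eb[Y]\ge x_0$ if $\varphi_0=0$. Then there is $w\in\Ac$ such that $X^w\in\Lc^2$ and $X^w\cx Y$.
\end{theorem}

\begin{proof}
The set $\{Y'\in\Dc:Y'\cx Y\}$ is nonempty, closed and convex in $\Lc^2$. Let $\hat Y$ be its unique element of minimal norm, and suppose that $\hat Y$ is not a terminal wealth.

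Consider any $v\in\Ac$ with $X^v\ge\hat Y$. Then $\Eb[X^v]>\Eb[\hat Y]$, so there is a real $c$ with $\Eb[X^v\wedge c]=\Eb[\hat Y]$. Necessarily $c\ge\Eb[Y]$ and $\Pb(X^v>c)>0$. For $a<c$, we have $(a-X^v\wedge c)^+\le(a-\hat Y)^+$. For $a\ge c$, we have
\[
\Eb[(a-X^v\wedge c)^+]=a-\Eb[\hat Y]\le\Eb[(a-\hat Y)^+].
\]
Thus $X^v\wedge c\cx\hat Y$, and minimality gives $\hat Y=X^v\wedge c$. In particular, $c=\operatorname{ess\,sup}\hat Y$, which does not depend on $v$.

We have shown that every terminal wealth that dominates $\hat Y$ exceeds $c$ with positive probability. But Theorem \ref{thm:trunc}, applied to one such $v$, gives $w\in\Ac$ with $\hat Y\le X^w\le c$. This is a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Assume (A1)--(A4) and $\Ac\ne\emptyset$, and let $\theta>0$.
\begin{enumerate}
\item[(i)] Problem \ref{prob:MV} has a solution, and $\wt V=V<\infty$. Its solutions are exactly the strategies with $X^v=Y^*$. Each of them solves Problem \ref{prob:MMV} and satisfies $X^v\le\Eb[X^v]+1/\theta$.
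\item[(ii)] If $G(t,\cdot)$ is strictly convex, any two solutions of Problems \ref{prob:MMV} or \ref{prob:MV} agree $\dd t\otimes\dd\Pb$-a.e.\ on $\{\Lambda^*>0\}$.
\item[(iii)] Let $z<\sup_{v\in\Ac}\Eb[X^v]$, with $z\ge x_0$ if $\varphi_0=0$. The Markowitz problem of minimizing $\Vb[X^v]$ subject to $\Eb[X^v]=z$ has a solution, with a unique terminal wealth. On this range, the minimal variance is finite, convex and nondecreasing in $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $\varphi_0=0$, then $x_0\in\Dc$, so $\Eb[Y^*]\ge\wt J_\theta(Y^*)\ge x_0$. In all cases, Theorem \ref{thm:cx} therefore gives $w\in\Ac$ with $X^w\cx Y^*$. Then $X^w\in\Dc$ and $\wt J_\theta(X^w)\ge\wt J_\theta(Y^*)$, so $X^w=Y^*$. Every square-integrable terminal wealth belongs to $\Dc$, and the assertions now follow from Lemma \ref{lem:MMV}.

(ii) Let $v$ and $v'$ solve Problem \ref{prob:MMV}. By concavity, so does $w=(v+v')/2$. By Lemma \ref{lem:MMV}, $X^v=X^{v'}=X^w$ on $\{Z^*>0\}$. Strict convexity forces $v=v'$ a.e.\ on $[0,T]$ on this event. Since the strategies are adapted,
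\[
\Eb\int_0^T\Lambda^*(t)\mathbf 1_{\{v(t)\ne v'(t)\}}\,\dd t
=\Eb\Big[Z^*\int_0^T\mathbf 1_{\{v(t)\ne v'(t)\}}\,\dd t\Big]=0 .
\]

(iii) The set $\{Y\in\Dc:\Eb[Y]=z\}$ is closed and convex, and it contains a payoff of the form $X^v\wedge c$. So it has a unique element of minimal variance. By Theorem \ref{thm:cx}, that element is a terminal wealth. The minimal variance is convex in $z$ because $\Dc$ is convex. It is nondecreasing because $\Dc$ is stable under subtraction of positive constants.
\end{proof}

For the price dynamics of \cite{ac}, the entire strategy is unique.

\begin{corollary}
\label{cor:AC}
In Theorem \ref{thm:main}, let $S(t)=S(0)+\mu t+\sigma W(t)$, where $W$ is an $(\Fc_t)$-Brownian motion and $\sigma\sigma^\top$ is positive definite. Let $G(t,\cdot)$ be strictly convex and satisfy \eqref{eq:power}. Then Problems \ref{prob:MMV} and \ref{prob:MV} have the same optimal strategy, unique up to $\dd t\otimes\dd\Pb$-null sets.
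\end{corollary}

\begin{proof}
Let $v$ solve Problem \ref{prob:MMV}, and write $\varphi=\varphi^v$. We show that, for each $t<T$, $\varphi(t)=0$ a.s.\ on $\{\Lambda^*(t)=0\}$. Since $v=0$ a.e.\ on $\{\varphi=0\}$, Theorem \ref{thm:main} then gives the result.

Put $x(t):=x_0-\int_0^tS^\top v\,\dd s$. If the assertion fails, then for some integer $N$ the event
\[
A:=\{\Lambda^*(t)=0,\ 1/N\le|\varphi(t)|\le N,\ |S(t)|\le N,\ x(t)\le N\}\in\Fc_t
\]
has positive probability. On $A$ we have $Z^*=0$, and therefore
\begin{align}
\label{eq:safe}
c^*\le X^v\le N-\int_t^T\big(S^\top v+\kappa|v|^p\big)\,\dd s .
\end{align}
For $b>0$ and $0<h<T-t$, define
\[
M(s):=S(s)-b\,\mathbf 1_A\frac{\varphi(t)}{|\varphi(t)|}\Big(1-\frac{s-t}{h}\Big)^+,\qquad s\in[t,T].
\]
This process has bounded drift. By Girsanov's theorem, $M-M(t)$ is a Brownian motion with covariance $\sigma\sigma^\top$ under some $\Qb\sim\Pb$.

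By \eqref{eq:safe} and Young's inequality, $\int_t^T|v|^p\,\dd s\le\text{const}\,(1+\int_t^T|S|^{p'}\dd s)$ on $A$. Hence $\mathbf 1_A\int_t^T\varphi^\top\dd M$ has $\Qb$-mean zero. Integration by parts gives
\[
-\int_t^TM^\top v\,\dd s=\varphi(t)^\top M(t)+\int_t^T\varphi^\top\dd M ,
\]
and $\varphi(t)^\top M(t)\le N^2-b/N$ on $A$. Moreover, $(M-S)^\top v-\kappa|v|^p\le K b^{p'}\mathbf 1_{[t,t+h]}$, where $K$ depends only on $\kappa$ and $p$. Taking the $\Qb$-expectation of \eqref{eq:safe} given $A$, we find
\[
c^*\le N+N^2-b/N+Kb^{p'}h .
\]
Letting $h\downarrow0$ and then $b\to\infty$ gives a contradiction.
\end{proof}

\subsection{Comparison Results}
\label{sub:com}

\subsubsection{The Frictionless Limit}

The two values agree at every positive level of costs, although they may differ without costs. We now determine which of them is continuous in the limit.

Let $\varphi_0=0$ and $C=\Rb^n$, and let $\Pi(t)\equiv\Pi$ be a fixed closed convex set containing $0$. Let $\Gc$ be the $\Lc^2$-closure of the elementary gains
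\begin{align}
\label{eq:elem}
\sum_{i=0}^{j-1}\psi_i^\top\big(S(t_{i+1})-S(t_i)\big),\qquad 0=t_0<\dots<t_j=T,
\end{align}
where each $\psi_i$ is bounded, $\Fc_{t_i}$-measurable and $\Pi$-valued. The frictionless values are
\[
V_0:=\sup_{g\in\Gc}J_\theta(x_0+g),\qquad \wt V_0:=\sup_{g\in\Gc}\wt J_\theta(x_0+g).
\]
For $\varepsilon>0$, replace $(G,R)$ by $(\varepsilon G,\varepsilon R)$. Denote the resulting values by $V_\varepsilon$ and $\wt V_\varepsilon$, and the optimal MV wealth by $Y^*_\varepsilon$.

\begin{theorem}
\label{thm:limit}
In this setting, assume (A1)--(A3), \eqref{eq:power}, $\Eb[(S^*)^{2p'}]<\infty$, and $S(T)=S(T-)$ a.s. Then
\[
\lim_{\varepsilon\downarrow0}\wt V_\varepsilon=V_0 .
\]
If $V_0<\infty$, then $Y^*_\varepsilon$ converges in $\Lc^2$. If a frictionless wealth $X\in x_0+\Gc$ attains $V_0$, the limit is $X\wedge c_X$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, $\wt V_\varepsilon=V_\varepsilon$.

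Let $v$ be admissible at level $\varepsilon$, and put $g:=-\int_0^TS^\top v\,\dd t$. Young's inequality gives
\[
\frac{\varepsilon\kappa}2\int_0^T|v|^p\,\dd t\le x_0+(X^v)^-+\text{const}\cdot(S^*)^{p'}\in\Lc^2 .
\]
By H\"older's inequality, $S^*\int_0^T|v|\,\dd t\in\Lc^2$. Take $\psi_i=\varphi^v(t_i)$ in \eqref{eq:elem}. The sum belongs to $\Gc$, as one sees by replacing $\psi_i$ with $\psi_i\mathbf 1_{\{|\psi_i|\le N\}}$ and letting $N\to\infty$. Summation by parts rewrites it as
\[
-\sum_iS(t_{i+1})^\top\big(\varphi^v(t_{i+1})-\varphi^v(t_i)\big).
\]
By right-continuity and dominated convergence, this tends to $g$ in $\Lc^2$ as the mesh tends to zero. Thus $g\in\Gc$. Since $X^v\le x_0+g$, we conclude that $V_\varepsilon\le V_0$.

Conversely, fix an elementary gain \eqref{eq:elem} and a small $h>0$. Move linearly from $\psi_{i-1}$ to $\psi_i$ on $[t_i,t_i+h]$, where $\psi_{-1}=0$, and from $\psi_{j-1}$ to $0$ on $[T-h,T]$. This strategy $v_h$ is admissible and bounded. For fixed $h$, its total cost is at most a constant times $\varepsilon$. As $h\downarrow0$, $-\int_0^TS^\top v_h\,\dd t$ tends to \eqref{eq:elem} in $\Lc^2$, because $S$ is right-continuous and $S(T)=S(T-)$. The functional $J_\theta$ is continuous on $\Lc^2$, being finite, concave and bounded below by $\wt J_\theta$. Hence $\liminf_{\varepsilon\downarrow0}V_\varepsilon\ge V_0$.

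Finally, by \eqref{eq:hull}, $V_0$ is the supremum of $\wt J_\theta$ over the convex set
\[
\{Y\in\Lc^2:Y\le x_0+g\text{ for some }g\in\Gc\}.
\]
We have shown that $Y^*_\varepsilon$ lies in this set and is maximizing as $\varepsilon\downarrow0$. If $X$ attains $V_0$, then $X\wedge c_X$ is a maximizer. The remaining claims follow from the observation after \eqref{eq:para}.
\end{proof}

Under these assumptions, a Markowitz investor strictly prefers small trading costs to none exactly when $\wt V_0<V_0$. The difference can be large.

\begin{example}
\label{exm:jump}
Let $n=1$, $\Pi=\Rb$, $G(t,y)=y^2$ and $R=0$. Let $S(t)=2+\zeta\mathbf 1_{\{t\ge T/2\}}$, with its natural filtration, where $\zeta$ takes the values $-1$, $1$, $100$ with probabilities $0.25$, $0.74$, $0.01$. Then $\Gc=\Rb\zeta$, and
\[
\wt V_0-x_0=\frac{\Eb[\zeta]^2}{2\theta\,\Vb[\zeta]}<\frac1{80\,\theta},
\qquad
\lim_{\varepsilon\downarrow0}\wt V_\varepsilon-x_0\ge\frac{\Eb[\zeta\wedge1]^2}{2\theta\,\Vb[\zeta\wedge1]}=\frac1{6\,\theta}.
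\]
\end{example}

\subsubsection{The Non-conic Case}

Theorem \ref{thm:main} does not require the position constraint to be conic. For the rate constraint, the cone property was used once, to keep $w-\alpha\varphi$ in $C$. It cannot be dropped.

\begin{theorem}
\label{thm:cone}
Replace the cone in (A4) by a closed convex set $C$ containing $0$.
\begin{enumerate}
\item[(i)] If $C$ is not a cone, there is a model with continuous prices that satisfies all the other assumptions and has $\wt V<V$.
\item[(ii)] Let $n=1$, and let $S$ be an arithmetic or geometric Brownian motion with constant initial value, drift parameter $\mu$ and positive volatility. Let $G(t,y)=\kappa|y|^p$ with $\kappa\ge0$ and $p>1$, let $\Pi=\Rb$ or $[0,\infty)$, and let $C$ be bounded. Suppose either that $\varphi_0>0$ and $\Ac\neq\emptyset$, or that $\varphi_0=0$, $\mu>0$ and $0$ is interior to $C$. Then $\wt V<V$ for every $\theta>0$.
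\end{enumerate}
\end{theorem}

\begin{proof}
(i) There is a nonzero $e\in C$ such that $se\notin C$ for all $s>1$. Let $S$ be an $n$-dimensional Brownian motion, and take $G(t,y)=|y|^2$, $R=0$, $\Pi=\Rb e$ and $\varphi_0=-Te$. The only admissible strategy is $v\equiv e$. Its terminal wealth is a nondegenerate Gaussian variable, so it differs from $Y^*\le c^*$. Lemma \ref{lem:MMV} gives $\wt V<V$.

(ii) Only the values of $G$ on $C$ matter. If $\kappa=0$, we may therefore take $G=\Phi=\operatorname{dist}(\cdot,C)^2$, so Lemmas \ref{lem:compact} and \ref{lem:MMV} apply in all cases. Let $C\subset[-\ell,\ell]$, and put
\[
g^v:=\int_0^T\varphi^v\,\dd S=-\varphi_0S(0)-\int_0^TSv\,\dd t .
\]
Costs are now bounded, so $|X^v-g^v|\le K$ for a constant $K$ that does not depend on $v$.

Suppose $\wt V=V$, and let $(v_k)$ be a maximizing sequence for Problem \ref{prob:MV}. By \eqref{eq:para}, $X^{v_k}\to Y^*$ in $\Lc^2$, and a.s.\ along a subsequence. Lemma \ref{lem:compact} gives $v\in\Ac$ with $X^v\ge Y^*$, so $v$ is MMV optimal. Since $g^v$ is affine in $v$,
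\[
g^v=\lim_k g^{\bar v_k}\le Y^*+K\le c^*+K .
\]
The position $\varphi=\varphi^v$ is bounded. Taking conditional expectations under the equivalent martingale measure given by Girsanov's theorem, we get
\begin{align}
\label{eq:gain}
\int_0^t\varphi\,\dd S\le c^*+K\qquad\text{for all }t .
\end{align}

Suppose $\Pb(\varphi(t)\ge2\delta)>0$ for some $t<T$ and $\delta>0$. Choose $0<h<\min\{\delta/\ell,T-t\}$. On this event, whenever $S(t+h)\ge0$, integration by parts gives
\[
\int_t^{t+h}\varphi\,\dd S\ge\delta S(t+h)-\varphi(t)S(t)-\ell\int_t^{t+h}|S(s)|\,\dd s .
\]
Given $\Fc_t$, the right side is unbounded above. Indeed, Brownian motion has full support, so $S$ can stay near $S(t)$ until just before $t+h$ and then rise to any level. This contradicts \eqref{eq:gain}.

Hence $\varphi\le0$, which is impossible if $\varphi_0>0$. If $\varphi_0=0$ and $\mu>0$, it gives $V\le\Eb[X^v]\le x_0$. But a deterministic long round trip of small size $\eta$ has expected gain of order $\eta$, while its cost and variance are $o(\eta)$. So $V>x_0$, again a contradiction.
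\end{proof}

With $\kappa=0$ and $R=0$, part (ii) concerns the one-asset market of \cite{shenzou}. A convex constraint that admits the zero strategy can thus break the equivalence in that market, if it restricts turnover.

\subsubsection{Further Discussions}

\emph{Other criteria.} Theorem \ref{thm:cx} applies to every criterion that prefers payoffs that are smaller in convex order. Examples are the mean minus a multiple of the standard deviation, of the mean absolute deviation, or of the Gini mean difference. Under (A1)--(A4), the right to discard money does not raise the optimal value in any of these examples.

\emph{Where the surplus goes.} The MV investor pays it out as trading costs. In Corollary \ref{cor:AC}, nothing is wasted. Any open position can still produce a shortfall, so the MMV investor pays for exactly the same speed. For $n=1$ and $\varphi_0>0$, this optimal speed is not bounded by any constant, since otherwise \eqref{eq:gain} would hold.

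In other markets the payment can be pure waste. In Example \ref{exm:jump}, every terminal wealth is dominated by that of a strategy that trades at a constant rate on each half of $[0,T]$. One such strategy is therefore MMV optimal. Its cost is deterministic, so its MV value is at most $\wt V_0$, and it is not MV optimal for small $\varepsilon$. Thus the MV solutions can form a proper subset of the MMV solutions.

\emph{The role of liquidation.} Move the jump in Example \ref{exm:jump} to time $T$, and value the terminal position at $S(T)$ instead of liquidating it. All strategies and costs are then deterministic. The MV value stays below $x_0+1/(80\theta)$, while the limit of the MMV value as $\varepsilon\downarrow0$ is at least $x_0+1/(6\theta)$. So Theorem \ref{thm:main} can fail without the condition $\varphi^v(T)=0$.

\section{Conclusions}
\label{sec:con}

Under terminal liquidation and convex superlinear costs with the doubling property, a feasible MV problem has a solution for every c\`adl\`ag price process, and that solution is MMV optimal. Closed convex position constraints containing zero preserve this result, whereas a convex rate constraint preserves it in all models only if it is a cone. Under the assumptions of Theorem \ref{thm:limit}, the small-cost limit of the Markowitz problem is the frictionless MMV problem. Our argument uses a constant target and an impact kernel that is finite at zero. Random liabilities and singular kernels remain open.

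\end{document}
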